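# Superfast eigenvalue decomposition of two-level Toeplitz matrices with regularly monotone symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of dense or sparse Hermitian two-level Toeplitz matrices on a grid with $N=n^2$ points, we give a deterministic algorithm that computes a full eigenvalue decomposition with backward error $\epsilon$ in $N\operatorname{polylog}(N/\epsilon)$ operations. The eigenvector matrix is returned in a structured form that can be applied at the same cost. The symbol must be even and strictly monotone in each variable, analytic away from zero frequency, and satisfy a scale-invariant gradient bound. The grid may be replaced by a rectilinear polygon with boundedly many corners. The class contains Matérn covariance matrices, discrete fractional Laplacians, the clamped plate, and the five-point Laplacian on an L-shaped domain. Off-diagonal ranks of order $\sqrt N$ make superfast divide-and-conquer eigensolvers quadratic for such matrices. We show that the spectrum splits into $O(\sqrt N)$ windows, each governed by a matrix of order about $\sqrt N$ with polylogarithmic off-diagonal ranks. In three dimensions, under the same assumptions, the decomposition costs $N^{5/3}$ and the transform costs $N^{4/3}$, up to logarithmic factors. Numbers with $O(\log(N/\epsilon))$ bits suffice.

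## 1. Introduction

This paper concerns the computation of all eigenvalues and eigenvectors of Hermitian multilevel Toeplitz matrices. These matrices represent translation-invariant differential operators, integral operators and covariance kernels on grids. An eigendecomposition gives access to arbitrary matrix functions, to linear systems with shifts inside the spectrum, to determinants, and to Karhunen–Loève expansions.

In one dimension, the problem can be solved in nearly linear time. Gu and Eisenstat [9] proposed accelerating divide and conquer by the fast multipole method (FMM) [8]. Vogel, Xia, Cauley and Balakrishnan [17] carried this out for hierarchically semiseparable (HSS) matrices, and Ou and Xia [11] stabilized the method in their SuperDC eigensolver. For order $N$ and off-diagonal rank $r$, it takes $O(r^2N\log^2N)$ operations. Banded, Toeplitz and one-dimensional kernel matrices are the examples treated in [11].

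The corresponding matrices on a grid with $N=n^d$ points, $d\ge2$, present the following difficulties.

1. Halving the grid gives an off-diagonal block of rank $n^{d-1}$ even for the Laplacian. The cost above becomes about $N^2$ for $d=2$ and $N^{7/3}$ for $d=3$.

2. A one-level Toeplitz matrix becomes HSS under the Fourier transform because its displacement rank is two. With two levels, the displacement rank grows like $n$. A related obstruction for preconditioning is proved in [15].

3. Separation of variables does not apply to an L-shaped domain. It does not apply to the clamped plate or to Matérn kernels even on a square.

4. Krylov methods with fast products, as in [14], spend at least $N$ operations per eigenvector. Dense methods [1] and butterfly compression of previously computed eigenvectors [3] also need at least $N^2$ operations for a full basis.

We overcome these difficulties for the following class of matrices. Let half-integer *cut points*, including $1/2$ and $n+1/2$, divide $\{1,\dots,n\}$ into $k$ intervals. A *block* is a product of $d$ of these intervals, and the domain $\Omega$ is any union of blocks. A square has $k=1$ and the usual L-shape has $k=2$.

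For a real periodic symbol $a(\xi)\sim\sum_{\mathbf p\in\mathbb Z^d}t_{\mathbf p}e^{-i\mathbf p\cdot\xi}$, let $T(a)=(t_{\mathbf p-\mathbf q})$ act on $\ell^2(\mathbb Z^d)$, and let $T_\Omega(a)$ be its principal submatrix on $\Omega$. For $x\in[0,1]^d$, write $|x|=x_1+\dots+x_d$.

**Definition 1.1.** The symbol $a$ is *regularly monotone* with constant $C_0\ge1$ if
$$a(\xi)=f\big(\sin^2(\xi_1/2),\dots,\sin^2(\xi_d/2)\big),$$
where $f$ is continuous on $[0,1]^d$ and the following hold at every $x\ne0$ in this cube:

- $g(x):=\min_i\partial_if(x)>0$;
- $f$ extends holomorphically to the polydisc $\max_i|z_i-x_i|<|x|/C_0$, and $\max_i|\partial_if(z)|\le C_0\,g(x)$ there.

Thus $a$ may have an algebraic singularity at $\xi=0$, and $t_{\mathbf p}$ may decay slowly.

Boundary conditions are represented by a *closure of width $b$*. This is a Hermitian matrix $B$ on $\Omega$, possibly zero, with two properties:

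- $B_{\mathbf{pq}}=0$ unless $\|\mathbf p-\mathbf q\|_\infty\le b$ and some $p_i$ is within $b$ of a cut point;
- $B_{\mathbf p+\mathbf e_i,\mathbf q+\mathbf e_i}=B_{\mathbf{pq}}$ if $\|\mathbf p-\mathbf q\|_\infty\le b$ and $p_i$ is farther than $b+1$ from all cut points.

**Theorem 1.2.** *Fix $d\ge2$, $C_0$ and $b$. Let $n\ge8$, $N=n^d$, $0<\epsilon<1/2$, and*
$$A=T_\Omega(a)+B,\qquad \|a\|_\infty+\|B\|\le1,$$
*where $a$ or $-a$ is regularly monotone with constant $C_0$, and $B$ is a closure of width $b$. The input consists of $\Omega$, $B$, the $t_{\mathbf p}$ with $\|\mathbf p\|_\infty<n$, and the values of $a$ on $\frac\pi n\{0,\dots,n\}^d$ to accuracy $\epsilon/(40n^2)$.*

*A deterministic algorithm computes, in $\tilde O(N^{3-4/d})$ operations, a real diagonal matrix $\Lambda$ and a structured representation of a unitary matrix $Q$ such that*
$$\|A-Q\Lambda Q^*\|\le\epsilon .$$
*The storage, and the cost of computing $Q\mathbf v$ or $Q^*\mathbf v$ with error at most $\epsilon\|\mathbf v\|$, are $\tilde O(N^{2-2/d})$. Numbers with $O(\log(n/\epsilon))$ bits suffice. Here $\tilde O$ hides a fixed power of $k\log(n/\epsilon)$.*

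For bounded $k$, the main consequences are as follows.

1. For $d=2$, all costs are nearly linear in $N$ and polylogarithmic in $1/\epsilon$. Each matrix in the class therefore has an eigenvector transform as fast as the FFT, up to logarithmic factors. We know of no earlier bound of this kind for nonseparable examples such as the clamped square or a Matérn covariance matrix.

2. For $d=3$, the whole decomposition costs $\tilde O(N^{5/3})$, without fast matrix multiplication.

3. No assumption is made on eigenvalue gaps. For Matérn kernels, the constant $C_0$ is uniform over all correlation lengths that are at least the mesh size.

The reason for the result is geometric. An eigenvector with eigenvalue $\lambda$ consists of waves with frequencies near the level set $a(\xi)=\lambda$, together with boundary layers. In two dimensions, a side of $\Omega$ preserves one component of the frequency. By monotonicity, that component determines the other one up to sign. Only the corners can move a wave along the level curve, and their effect has small rank. The proof makes this precise through a sparse matrix in which few nonzeros cross any cut.

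Several ingredients come from earlier work. The geometric picture is that of pseudointegrable billiards [12], and monotonicity plays a similar role for one-level Toeplitz matrices with simple-loop symbols [4]. Our wave packets form a tight frame of the type in [7]. They are close to the tensor-product packets that Israel and Mayeli [10] use to count eigenvalues of spatio-spectral limiting operators. Packets near a level set are used for Helmholtz problems in [5], and one matrix eigenproblem per spectral window is used in [2]. We also use probing [6] and spectrum folding [18]. The new part is Section 4, which produces $O(n)$ window problems with small off-diagonal ranks, together with their assembly into a fast transform.

Section 2 reviews the divide-and-conquer eigensolver. Section 3 constructs a sparse representation of $A$. Sections 4 and 5 give the dividing and conquering stages of the new method. Section 6 verifies the hypotheses for examples, and Section 7 concludes.

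We use the following notation.

- $\|\cdot\|$ is the Euclidean or spectral norm.
- Positive constants $c,C$ depend only on $d,C_0,b$ and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$.
- $W$ is the least multiple of $\pi$ above $C_1\log^2(n/\epsilon)$, where the constant $C_1$ is chosen last.
- A quantity is *negligible* if it is at most $C(n/\epsilon)^Ce^{-c\sqrt W}$, with $c,C$ independent of $C_1$. We write $X\approx Y$ if $\|X-Y\|$ is negligible.

Square roots and multiplication by powers of $n/\epsilon$ preserve negligibility. For large $C_1$, a negligible quantity is below any prescribed fixed power of $\epsilon/n$.

## 2. Review of the superfast divide-and-conquer eigensolver

A Hermitian matrix $M$ has *cutwidth* at most $r$ if, for every $t$, at most $r$ entries $M_{ij}$ with $i\le t<j$ are nonzero. It is then HSS with rank at most $2r$. We need the method of [9, 11, 17] for these matrices with a worst-case error bound, so we include a proof. See [16] for a related analysis of tridiagonal matrices.

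### 2.1. Dividing stage

For each nonzero $M_{ij}$ with $i<j$, form the balanced vector
$$\mathbf z=|M_{ij}|^{1/2}\big(\mathbf e_i+\overline{M_{ij}}\,|M_{ij}|^{-1}\mathbf e_j\big).$$
Then $M=D_0+\sum\mathbf z\mathbf z^*$ with $D_0$ real and diagonal. Take a balanced binary tree on the ordered indices, and assign $\mathbf z$ to the lowest node containing both $i$ and $j$. Each node receives at most $r$ vectors.

### 2.2. Conquering stage

Consider $m$ sources $d_i$ and $m$ targets $y_j$ in a bounded interval, with $|d_i-y_j|\ge\eta$. The sums
$$\sum_i\frac{w_i}{d_i-y_j},\qquad \sum_i\frac{w_i}{(d_i-y_j)^2}\tag{2.1}$$
can be evaluated with error $e\|\mathbf w\|_1$ in $m\operatorname{polylog}(m/(\eta e))$ operations [8].

A simple scheme suffices. Use $O(\log(1/\eta))$ levels of dyadic intervals, and form scaled Taylor moments for each interval containing a source. Treat a source and a target at the first level where their intervals are neither equal nor adjacent. The series have ratio at most $1/3$, and each target uses $O(1)$ intervals per level.

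**Lemma 2.1.** *Let $D$ be real diagonal of order $m$, with $\|D\|,\|\mathbf z\|\le1$, and let $0<\delta<1/2$. In $m\operatorname{polylog}(m/\delta)$ operations one obtains a real diagonal $\Lambda$ and a representation of a unitary $Q$ with $\|D+\mathbf z\mathbf z^*-Q\Lambda Q^*\|\le\delta$. Applying $Q$ or $Q^*$ with relative error $\delta$ has the same cost.*

*Proof.* Put $h=\delta/(20m)$. Sort the diagonal, add $ih$ to its $i$th entry, and replace every $z_i$ with $|z_i|<h$ by $h$. This changes the matrix by less than $\delta/2$. Now the gaps are at least $h$, and $|d_i|,\|\mathbf z\|\le2$.

The eigenvalues $\lambda_j\in[-2,6]$ interlace the $d_i$ and solve
$$1+\sum_i\frac{|z_i|^2}{d_i-y}=0 .$$
If a root is at distance $t\le h/2$ from a pole, then $h^2/t\le1+8/h$. Thus all roots are at least $h^3/9$ from all poles.

Bisect the $m$ resulting brackets simultaneously, using (2.1) with absolute error $e$. The secular function has derivative at least $h^2/64$ on each bracket. A computed sign can therefore be wrong only within $64e/h^2$ of the root, and the root always stays within that distance of its bracket. After $O(\log(1/e))$ steps, all roots are known to accuracy $65e/h^2$.

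The exact eigenvector matrix of the modified problem is
$$Q_{ij}=\frac{z_i\beta_j}{d_i-\lambda_j},\qquad \beta_j=\Big(\sum_i\frac{|z_i|^2}{(d_i-\lambda_j)^2}\Big)^{-1/2}\le\frac8h .$$
By the separation from the poles, the computed roots and (2.1) give the $\beta_j$, and the products of $Q$ and $Q^*$ with unit vectors, to accuracy $(m/h)^{O(1)}e$. Take $e$ to be a sufficiently high fixed power of $h/m$. ∎

**Lemma 2.2.** *Let $M$ be Hermitian of order $m$, with $\|M\|\le C$ and cutwidth at most $r$, where $r\ge1$. A decomposition $\|M-Q\Lambda Q^*\|\le\delta$ with $Q$ unitary can be computed in $mr^2\operatorname{polylog}(m/\delta)$ operations. The storage, and the cost of applying $Q$ or $Q^*$ with relative error $\delta$, are $mr\operatorname{polylog}(m/\delta)$.*

*Proof.* Traverse the tree upward. For each vector $\mathbf z$ at a node, apply the adjoint of the eigenvector matrix accumulated so far at that node, and then use Lemma 2.1.

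At a node of size $m'$, the accumulated matrix is a product of $O(r\log m)$ block diagonal unitary factors of order $m'$. Its at most $r$ updates thus cost $m'r^2$ times a polylogarithmic factor. Summing over the tree gives the stated costs.

There are at most $m^2$ updates, and all partial sums have norm $O(m^2)$. Since the represented factors are exactly unitary, the errors from the individual steps add. After scaling, a local tolerance $\delta/m^{O(1)}$ suffices. ∎

## 3. Sparse representation by wave packets

### 3.1. Normalization and estimates for the symbol

Change the sign of $A$ if necessary, and put $x_i=\sin^2(\xi_i/2)$. Replace $a$ and $B$ by
$$\frac32+\frac18\Big(a+\frac{\epsilon}{2d}|x|\Big)\quad\text{and}\quad\frac B8 .$$
Apart from a shift and a scaling, this adds a stencil of norm at most $\epsilon/2$ to $A$. It preserves Definition 1.1. It is enough to decompose the new matrix with negligible error.

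From now on, the values of $a$ and the eigenvalues of $A$ lie in $[1.3,1.7]$, and
$$g(x)\ge\frac{\epsilon}{16d}.\tag{3.1}$$
The samples of $a$ have error at most
$$\omega:=\frac{\epsilon}{320n^2}.$$

**Lemma 3.1.** *We have $g(x)\asymp g(y)$ whenever $|x|\asymp|y|$. Moreover, let $\xi$ be real with $x=x(\xi)\neq0$. Then $a(\xi+w)$ extends holomorphically to $|w_i|\le c\operatorname{dist}(\xi_i,\pi\mathbb Z)$, and there*
$$|a(\xi+w)-a(\xi)|\le Cg(x)\sum_i|w_i||\sin\xi_i|\le C.\tag{3.2}$$

*Proof.* A bounded number of the polydiscs in Definition 1.1 connect $x$ to $y$ along a segment, and $g$ grows by at most a factor $C_0$ in each. This gives the first claim. In particular,
$$g(x)|x|\le C\big(f(x)-f(x/2)\big)\le C .$$

Next, $|\sin\xi_i|\asymp\operatorname{dist}(\xi_i,\pi\mathbb Z)$ and $\sin^2\xi_i\le4x_i$. So the displacement $w_i$ changes $x_i$ by at most $C|w_i||\sin\xi_i|$, which is at most $|x|/(2C_0)$ for small $c$. Integrating the gradient bound gives (3.2). ∎

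### 3.2. A tight frame adapted to the cut points

Call a function $u$ *smooth at scales $h=(h_i)$ with size $U$* if
$$|\partial^\gamma u|\le UC^{|\gamma|}(\gamma!)^2h^{-\gamma}\quad\text{for all multi-indices }\gamma .$$
This is the Gevrey class of order two [13]. It contains compactly supported cutoffs and is closed under products and analytic changes of variable. By Cauchy's estimates, it contains functions that are holomorphic and bounded by $U$ on polydiscs of radii $ch_i$.

If such a function is supported in a box with sides $O(h_i)$, its Fourier transform satisfies
$$|\hat u(y)|\le CU\Big(\prod_ih_i\Big)\exp\Big(-c\sum_i\sqrt{h_i|y_i|}\Big).\tag{3.3}$$
To see this, integrate by parts $\lfloor c\sqrt{h_i|y_i|}\rfloor$ times in the direction where $h_i|y_i|$ is largest.

Fix a real function $\chi$ of this class, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. For example, take
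$$\chi(t)=\sin\big(\tfrac\pi2\beta(1-|t|)\big),\qquad \beta(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}} .$$
For consecutive cut points $u<v$, define the *bells*
$$\chi_j(p)=\chi\Big(\log\frac{p-u}{v-p}-j\Big),\qquad u<p<v,$$
and extend them by zero.

The support of $\chi_j$ has length $L_j\asymp(v-u)e^{-|j|}$, and $\chi_j$ is smooth at scale $L_j$ with size $C$. Its support is at distance at least $cL_j$ from $u$ and $v$, and from the supports of all $\chi_{j'}$ with $|j-j'|\ge3$. Altogether, $O(k\log n)$ bells contain an integer in their support. We discard the others.

For a bell whose support contains $s$ integers, define the *packets*
$$\varphi_\alpha(p)=s^{-1/2}\chi_j(p)e^{i\zeta p},\qquad \zeta\in\tfrac{2\pi}s\mathbb Z\cap(-\pi,\pi].$$
The index $\alpha$ records the bell and $\zeta$. Write $s_\alpha$ and $\zeta_\alpha$ for its parameters, and put $h_\alpha=W/s_\alpha$. Discrete Fourier inversion gives $\sum_\alpha\varphi_\alpha\varphi_\alpha^*=I$.

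In $d$ dimensions, use the tensor products $\varphi_{\boldsymbol\alpha}=\varphi_{\alpha_1}\otimes\dots\otimes\varphi_{\alpha_d}$ belonging to the blocks of $\Omega$. Let $\Phi$ have these $O(N)$ vectors as its columns, and put
$$G=\Phi^*A\Phi .$$
Then $\Phi\Phi^*=I$. The nonzero eigenvalues of $G$ are those of $A$, with eigenvectors $\Phi^*\mathbf u$. The matrices $\Phi$, $\Phi^*$, $A$ and $G$ can all be applied by FFTs in $O(N\log N)$ operations.

We record two consequences of (3.3), valid for every fixed $t>0$.

**(F)** The part of $\varphi_\alpha$ with frequencies farther than $th_\alpha$ from $\zeta_\alpha$, modulo $2\pi$, is negligible. Indeed, this part vanishes unless $s_\alpha\ge tW/\pi$. In that case $s_\alpha\asymp L_j$, and the claim follows from (3.3) and Poisson summation.

**(S)** Let a symbol $u$ be supported within $h_{\alpha_i}$ of $\zeta_{\alpha_i}$ in each direction, and be smooth at these scales with size $(n/\epsilon)^{O(1)}$. Then $T(u)\varphi_{\boldsymbol\alpha}$ is negligible outside the support of $\varphi_{\boldsymbol\alpha}$ enlarged by $ts_{\alpha_i}$ in each direction $i$. This follows by summing (3.3) over the tail of the convolution kernel, since $h_{\alpha_i}s_{\alpha_i}=W$.

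### 3.3. Sparsity and fast construction

Call a one-dimensional index $\alpha$ *ordinary* if $\operatorname{dist}(\zeta_\alpha,\pi\mathbb Z)\ge4h_\alpha$, and *exceptional* otherwise. An ordinary index has $s_\alpha\ge2W$. Each bell has $O(W)$ exceptional indices.

Two indices $\alpha,\beta$ are *neighbors* in either of the following cases:

- both are exceptional;
- their bells lie between the same cut points, their bell numbers differ by at most two, and $\operatorname{dist}(\zeta_\alpha-\zeta_\beta,2\pi\mathbb Z)\le h_\alpha+h_\beta$.

Nearby bells have comparable values of $s$. Hence every index has $O(\Delta)$ neighbors, where
$$\Delta=kW\log n=\tilde O(1).$$
Two multi-indices are neighbors if they are neighbors in every coordinate.

**Proposition 3.2.** *In $\tilde O(N)$ operations one can compute a Hermitian matrix $\tilde G\approx G$ whose nonzero entries join only neighbors.*

*Proof.* Suppose $\boldsymbol\alpha$ and $\boldsymbol\beta$ are not neighbors. By symmetry, we may assume that $\alpha_1$ is ordinary and is not a neighbor of $\beta_1$. Taking Fourier transforms in the other variables gives
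$$|\varphi_{\boldsymbol\beta}^*T(a)\varphi_{\boldsymbol\alpha}|\le\sup_{\xi'}|\varphi_{\beta_1}^*T(a(\cdot,\xi'))\varphi_{\alpha_1}|.\tag{3.4}$$

Let $\theta$ be a cutoff at scale $h_{\alpha_1}$ that is supported within $h_{\alpha_1}$ of $\zeta_{\alpha_1}$ and equals one on the middle half of that interval. By (F), we may replace $a$ by $\theta a$ on the right of (3.4). By Lemma 3.1, $\theta a(\cdot,\xi')$ is smooth at scale $h_{\alpha_1}$ with size $C$, uniformly in $\xi'$.

If the two bells are not nearby, their supports are at least $cs_{\alpha_1}$ apart, and (S) applies. Otherwise the two frequencies differ by more than $h_{\alpha_1}+h_{\beta_1}$, and (F) applies to $\beta_1$. In both cases (3.4) is negligible.

The support of $\varphi_{\alpha_1}$ is at distance at least $cW>2b+1$ from the cut points. By the definition of a closure,
$$B\varphi_{\boldsymbol\alpha}=\sum_{|t|\le b}\varphi_{\alpha_1}(\cdot+t)\otimes B_t(\varphi_{\alpha_2}\otimes\dots\otimes\varphi_{\alpha_d}),\qquad\|B_t\|\le\|B\| .$$
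The preceding one-dimensional argument applies to the symbols $e^{it\xi_1}$. Thus $G_{\boldsymbol\beta\boldsymbol\alpha}$ is negligible.

To find the remaining entries, color the one-dimensional indices greedily with $O(\Delta^2)$ colors, so that distinct indices with a common neighbor have different colors. Color the multi-indices by tuples of colors. A multi-index then has at most one neighbor of each color.

Multiplying $G$ by the indicator vectors of the $O(\Delta^{2d})$ color classes therefore reveals every entry between neighbors, with negligible error. Finally, take the Hermitian part. ∎

## 4. Structured dividing of the spectrum

Sparsity alone does not give small off-diagonal ranks. We now divide the spectrum into windows and show that each window involves only a small part of $G$, which has small cutwidth.

### 4.1. Choice of the windows

Extend the symbol from $[0,\pi]^d$ to $[-\pi,2\pi]^d$ by
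$$\tilde a(z)=a(z^\circ)+\sum_i(z_i-z_i^\circ),$$
where $z^\circ$ is the point of $[0,\pi]^d$ nearest to $z$. This function is continuous and strictly increasing in each variable. The extension serves to place the boundary layers in the ordering.

Consider the grid $\frac\pi n\{-n,\dots,2n\}^d$ and its closed *cells*. A *diagonal* is a line of grid points in the direction $\mathbf 1=(1,\dots,1)$. The cells likewise form $O(n^{d-1})$ diagonal chains.

A diagonal step inside $[0,\pi]^d$ increases each $x_i$ by at least $\sin^2(\pi/2n)\ge n^{-2}$. Any other step increases $\tilde a$ by at least $\pi/n$. By (3.1), every step increases $\tilde a$ by at least $20\omega$. The input supplies grid values $\hat a$ with $|\hat a-\tilde a|\le\omega$.

Sort the grid points with $\hat a\ge1$ by their values, and scan them in increasing order. Close a group as soon as it contains four points of one diagonal, and then start a new group. Put $E_0=1$, and let $E_l$ be the last value in group $l$. Stop at the first $K$ with $E_K\ge2$. This happens, because the last four values on the main diagonal exceed two.

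**Proposition 4.1.** *We have $K=O(n)$ and $E_l-E_{l-1}>\omega$. The shell*
$$\Gamma_l=\{z:\ E_{l-1}-6\omega\le\tilde a(z)\le E_l+6\omega\}$$
*meets at most seven cells in each diagonal chain.*

*Proof.* Along a diagonal, $\hat a$ increases in steps of at least $18\omega$. At most four of its values lie in $(E_{l-1},E_l)$, and at most one lies in each adjacent closed interval of length $7\omega$. So $\Gamma_l$ contains at most six points of the diagonal. A cell takes its extreme values at its two corners on the diagonal, which proves the last assertion.

The four points that close a group are consecutive on their diagonal. This gives $E_l-E_{l-1}>\omega$. It also shows that the range of $\tilde a$ on the middle one of their three steps lies in $(E_{l-1},E_l)$.

We have thus found $K$ diagonal steps with disjoint ranges. Those not contained in $[0,\pi]^d$ have ranges of length at least $\pi/n$, so there are $O(n)$ of them. For the others, it suffices to find a bounded increasing function of $a$ that grows by at least $c/n$ on every step.

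Put $F(t)=f(t\mathbf 1)$ and $\varrho(x)=F^{-1}(f(x))$. Suppose $x_1$ is the largest coordinate of $x\ne0$. Since $g\le\partial_if\le C_0g$, the function $f$ is nonincreasing along the segment from $x$ to $x_1\mathbf 1/(dC_0)$. Hence
$$x_1/(dC_0)\le\varrho(x)\le x_1 .$$
Lemma 3.1 now gives $\partial_i\varrho=\partial_if(x)/F'(\varrho(x))\asymp1$. Define
$$H(t)=\sum_{v\in\{0,1\}^d}\operatorname{sgn}(t-\varrho(v))\,|t-\varrho(v)|^{1/2}.$$

Let $\xi$ be at distance $\eta>0$ from the nearest vertex $\pi v$ of $[0,\pi]^d$. The derivative of $\varrho(x(\xi))$ in the direction $\mathbf 1$ is at least $c\sum_i\sin\xi_i\ge c\eta$. Also,
$$|\varrho(x(\xi))-\varrho(v)|\le C\eta^2,$$
so $H'(\varrho)\ge c/\eta$ wherever the derivative exists. Thus $H(F^{-1}(a))$ grows at rate at least $c$ along diagonals, as required. ∎

### 4.2. Localization of the eigenvectors

Give each one-dimensional index the frequency interval
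$$I_\alpha=\begin{cases}[\,|\zeta_\alpha|-h_\alpha,\ |\zeta_\alpha|+h_\alpha\,],&\alpha\text{ ordinary},\\ [-\pi,2\pi],&\alpha\text{ exceptional},\end{cases}$$
and put $I_{\boldsymbol\alpha}=\prod_iI_{\alpha_i}$. An interval of length $O(1/n)$ meets $O(W)$ of the intervals $I_\alpha$ for each bell, and hence $O(\Delta)$ in all.

For window $l$, *mark* a cell if $\hat a\le E_l+5\omega$ at its lowest corner and $\hat a\ge E_{l-1}-5\omega$ at its highest corner. Every marked cell meets $\Gamma_l$. Every cell on which $\tilde a$ takes a value in
$$\mathcal J_l=[E_{l-1}-4\omega,\ E_l+4\omega]$$
is marked.

Let $S_l$ be the set of multi-indices $\boldsymbol\alpha$ for which $I_{\boldsymbol\alpha}$ meets a marked cell. Proposition 4.1 gives
$$|S_l|=O(\Delta^dn^{d-1}).\tag{4.1}$$
All the sets $S_l$ can be listed in $\tilde O(N)$ operations, by locating the range of each cell in the sorted list of the $E_l$.

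**Proposition 4.2.** *If $A\mathbf u=\lambda\mathbf u$, $\|\mathbf u\|=1$ and $\lambda\in\mathcal J_l$, then $\varphi_{\boldsymbol\alpha}^*\mathbf u$ is negligible for all $\boldsymbol\alpha\notin S_l$.*

*Proof.* The function $\tilde a$ does not take the value $\lambda$ on $I_{\boldsymbol\alpha}$. If some $\alpha_i$ were exceptional, its range on this box would contain $[2-\pi,1+\pi]$, and hence $\lambda$. So all the $\alpha_i$ are ordinary.

Write $\zeta_i,h_i,s_i$ for their parameters. Since $a$ is even in each variable, we may assume $\zeta_i>0$ when estimating it. Put
$$D=g(x(\zeta))\sum_ih_i\sin\zeta_i\ \ge\ c\epsilon/n^2 .$$
Throughout $I_{\boldsymbol\alpha}$ we have $\sin\xi_i\asymp\sin\zeta_i$ and $x_i(\xi)\asymp x_i(\zeta)$. By Lemma 3.1, both $a(\zeta+h)-a(\zeta)$ and $a(\zeta)-a(\zeta-h)$ are at least $cD$. It follows that
$$|a(\zeta)-\lambda|\ge cD .$$

On the other hand, for small $t$, (3.2) gives $|a(\zeta+w)-a(\zeta)|\le CtD$ for complex $w$ with $|w_i|\le th_i$. For a small fixed $t$, the function $1/(a-\lambda)$ is therefore holomorphic on this polydisc and bounded by $C/D$.

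Choose a cutoff $\theta$ that is supported in $|\xi_i-\zeta_i|\le th_i/2$ and equals one on the box of half that size. Set
$$\psi=T\Big(\frac{\theta}{a-\lambda}\Big)\varphi_{\boldsymbol\alpha}.$$
By (F), $(T(a)-\lambda)\psi\approx\varphi_{\boldsymbol\alpha}$.

Let $\Omega^\circ$ consist of the sites in the block of $\varphi_{\boldsymbol\alpha}$ whose coordinates are all farther than $b$ from the cut points. The support of $\varphi_{\boldsymbol\alpha}$ has a margin $cs_i$ inside $\Omega^\circ$ in direction $i$. By (S), $\psi$ is negligible outside $\Omega^\circ$.

Extend $\mathbf u$ by zero. The vector $(T(a)-\lambda)\mathbf u$ has norm at most one and vanishes on $\Omega^\circ$, because the corresponding rows of $B$ are zero. Consequently,
$$\varphi_{\boldsymbol\alpha}^*\mathbf u\approx\psi^*(T(a)-\lambda)\mathbf u\approx0 .\qquad∎$$

### 4.3. An ordering with small off-diagonal ranks

Give the cell with lowest corner $\frac\pi n(j_1,\dots,j_d)$ the *key* $j_1-j_2$. Assign to each $\boldsymbol\alpha\in S_l$ one marked cell that meets $I_{\boldsymbol\alpha}$, and sort $S_l$ by the keys of these cells. Let $R_l$ denote restriction to the coordinates in $S_l$, taken in this order.

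**Proposition 4.3.** *For every real $\sigma$, the matrix $R_l(\tilde G-\sigma I)^2R_l^*$ has cutwidth $O(\Delta^{5d}n^{d-2})$.*

For $d=2$, this bound is $\tilde O(1)$.

*Proof.* First, the intersection of $\Gamma_l$ with any closed axis-parallel box in $[-\pi,2\pi]^d$ is path connected. Let $y,y'$ be two of its points. For $t\in[0,1]$, take the broken line from the lowest corner of the box through $(1-t)y+ty'$ to the highest corner. Along this line, $\tilde a$ is strictly increasing. It therefore takes the value $(1-t)\tilde a(y)+t\tilde a(y')$ at exactly one point. That point lies in $\Gamma_l$, and by uniqueness and compactness it moves continuously from $y$ to $y'$.

Let $I_\alpha^+$ be the union of the $I_\beta$ over all $\beta$ within two neighbor steps of $\alpha$, enlarged by $\pi/n$ on each side and intersected with $[-\pi,2\pi]$. This is an interval, since neighbors have intersecting intervals. An interval of length $\pi/n$ meets $O(\Delta^3)$ of the $I_\alpha^+$. Thus a cell meets $O(\Delta^{3d})$ of the boxes $I^+_{\boldsymbol\alpha}=\prod_iI^+_{\alpha_i}$.

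Fix a cut in the ordering, with keys at most $t$ on its left and at least $t$ on its right. Suppose a nonzero entry joins $\boldsymbol\alpha$ on the left to $\boldsymbol\beta$ on the right. These indices are within two neighbor steps, so $I^+_{\boldsymbol\alpha}$ contains both of their assigned cells.

Both cells meet $\Gamma_l$. By connectedness, $I^+_{\boldsymbol\alpha}$ contains a point $z\in\Gamma_l$ with
$$\Big|\frac n\pi(z_1-z_2)-t\Big|\le1 .$$
Hence $I^+_{\boldsymbol\alpha}$ meets a cell that intersects $\Gamma_l$ and has key within two of $t$.

The key is constant on diagonal chains, and $O(n^{d-2})$ chains have any given key. By Proposition 4.1, there are only $O(n^{d-2})$ such cells. This leaves $O(\Delta^{3d}n^{d-2})$ choices of $\boldsymbol\alpha$, each with $O(\Delta^{2d})$ choices of $\boldsymbol\beta$. ∎

## 5. Structured conquering stage

### 5.1. Eigenvalue solution in one window

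A principal submatrix of $G$ can have spurious eigenvalues inside the window. Taking the square before truncating excludes them, but it identifies eigenvalues that are symmetric about the shift. We remove this ambiguity by a second decomposition with a suitably chosen shift.

**Lemma 5.1.** *For each $l$, in $\tilde O(n^{3d-5})$ operations one obtains real numbers $\tilde\lambda_j$ and a representation of orthonormal vectors $\mathbf v_j$, supported on $S_l$, with the following properties.*

1. *$G\mathbf v_j\approx\tilde\lambda_j\mathbf v_j$.*
2. *Up to negligible errors, the $\tilde\lambda_j$ match one-to-one a part of the spectrum of $A$, counted with multiplicity. This part includes all eigenvalues in $[E_{l-1}-\omega,E_l+\omega]$.*
3. *The matrix with columns $R_l\mathbf v_j$, and its adjoint, can be applied with negligible error in $\tilde O(n^{2d-3})$ operations. The same bound holds for its storage.*

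*Proof.* Write $R=R_l$ and $m=|S_l|$. Let $\sigma_0$ and $w$ be the midpoint and half-length of $[E_{l-1},E_l]$. For $\sigma\in[\sigma_0,\sigma_0+\omega]$, put
$$M(\sigma)=R(G-\sigma I)^2R^* .$$
Apply Lemma 2.2, with $\delta=e^{-\sqrt W}$, to the corresponding matrix built from $\tilde G$. This decomposes $M(\sigma)$ with negligible error. By (4.1) and Proposition 4.3, the costs are those stated.

*The structure of $M(\sigma)$.* Let $GX=X\Lambda_0$, where the orthonormal columns of $X$ span the eigenspaces for $\mathcal J_l$ and $\Lambda_0$ is diagonal. Since $0\notin\mathcal J_l$, Proposition 4.2 gives $R^*RX\approx X$. Thus
$$Y=RX(X^*R^*RX)^{-1/2}$$
has orthonormal columns and satisfies $R^*Y\approx X$. Hence $M(\sigma)Y\approx Y(\Lambda_0-\sigma I)^2$. With $P=I-YY^*$, we obtain
$$M(\sigma)\approx M_0(\sigma):=Y(\Lambda_0-\sigma I)^2Y^*+PM(\sigma)P.\tag{5.1}$$
If $\mathbf y$ lies in the range of $P$, then $R^*\mathbf y$ is orthogonal to the columns of $X$. All eigenvalues of $G$ outside $\mathcal J_l$ are at least $w+3\omega$ from $\sigma$. Therefore
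$$PM(\sigma)P\succeq(w+3\omega)^2P.\tag{5.2}$$

*Choice of the shift.* Decompose $M(\sigma_0)$. From its computed eigenvalues $\mu$, form the $2m$ *candidates* $\sigma_0\pm\sqrt{\max(\mu,0)}$. By (5.1) and Weyl's inequality, every diagonal entry of $\Lambda_0$ is at negligible distance from a candidate.

There are at most $4m^2$ midpoints of ordered pairs of candidates. After the candidates are sorted, the midpoints in any interval can be counted in $O(m\log m)$ operations. Starting from $(\sigma_0,\sigma_0+\omega)$, repeatedly keep an open half that contains at most half of the remaining midpoints. After $\lfloor\log_2(4m^2)\rfloor+1$ steps, none remains.

The center $\sigma$ of the last interval satisfies $|y+y'-2\sigma|\ge\omega/(8m^2)$ for all candidates $y,y'$. Consequently,
$$|(y-\sigma)^2-(y'-\sigma)^2|\ge\frac{\omega}{16m^2}|y-y'|\tag{5.3}$$
whenever each of $y,y'$ is a candidate or a diagonal entry of $\Lambda_0$.

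*Recovery of the eigenpairs.* Decompose $M(\sigma)$, and keep the pairs $(\mu_j,\mathbf q_j)$ with $\mu_j\le(w+\frac52\omega)^2$. By Weyl's inequality and (5.2), these $\mu_j$ match one-to-one, with negligible errors, numbers $(\lambda_{i(j)}-\sigma)^2$ from the first term of (5.1). All eigenvalues in $[E_{l-1}-\omega,E_l+\omega]$ occur among the $\lambda_{i(j)}$, since they are within $w+2\omega$ of $\sigma$.

Let $\tilde\lambda_j$ be a candidate $y$ minimizing $|(y-\sigma)^2-\mu_j|$, found by sorting and binary search. Then (5.3) gives $\tilde\lambda_j\approx\lambda_{i(j)}$.

Finally, $(M_0(\sigma)-\mu_jI)\mathbf q_j\approx0$. The bound in (5.2) exceeds $\mu_j$ by at least $\omega^2$, so $P\mathbf q_j\approx0$. By (5.3), $(\Lambda_0-\tilde\lambda_jI)Y^*\mathbf q_j\approx0$. The vectors $\mathbf v_j=R^*\mathbf q_j\approx XY^*\mathbf q_j$ have the required properties. ∎

### 5.2. Overall eigendecomposition and structure of $Q$

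*Proof of Theorem 1.2.* Apply Lemma 5.1 to all windows. For $0<l<K$, choose
$$\tau_l\in[E_l-\omega/2,\ E_l+\omega/2]$$
at distance at least $\omega/(2N+2)$ from the values computed in window $l$, of which there are at most $N$. Then $\tau_l$ is at least $\omega/(4N+4)$ from the spectrum of $A$. Put $\tau_0=E_0$ and $\tau_K=E_K$.

From window $l$, retain the pairs with $\tilde\lambda_j\in(\tau_{l-1},\tau_l)$. By property 2 of Lemma 5.1, every eigenvalue of $A$ is represented exactly once. So there are $|\Omega|$ retained pairs. Collect the vectors in a matrix $V$ and the values in a diagonal matrix $\Lambda$. Then $GV\approx V\Lambda$.

Columns from one window are orthonormal. Columns from different windows have negligible residuals, and their values are separated by at least $c\omega/N$. Since $G$ is Hermitian, their inner products are negligible. Thus $V^*V\approx I$.

We have $(I-\Phi^*\Phi)G=0$ and $\Lambda\succeq I$, so $\Phi^*\Phi V\approx V$. The square matrix
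$$\tilde Q=\Phi V=\Phi\,\big[\,R_1^*Q_1\ \ R_2^*Q_2\ \cdots\ R_K^*Q_K\,\big]\tag{5.4}$$
therefore satisfies
$$\tilde Q^*\tilde Q\approx I,\qquad A\tilde Q=\Phi GV\approx\tilde Q\Lambda .$$
Here $Q_l$ consists of the retained columns of the structured unitary matrix from window $l$.

Let $Q$ be the unitary polar factor of $\tilde Q$. Then $Q\approx\tilde Q$ and $A\approx Q\Lambda Q^*$. The polar factor is never formed, because (5.4) and its adjoint already apply $Q$ and $Q^*$ with negligible error. Choosing $C_1$ large and undoing the normalization of Section 3.1 gives the asserted accuracy.

The construction of $\tilde G$, the windows and the sets $S_l$ costs $\tilde O(N)$. The $O(n)$ windows cost $\tilde O(n^{3d-4})=\tilde O(N^{3-4/d})$ in total. Storing or applying (5.4) costs $\tilde O(n^{2d-2})=\tilde O(N^{2-2/d})$.

It remains to bound the word length. The proof uses computed numbers only through absolute error bounds of the form $(\epsilon/n)^{O(1)}$. Discard entries below the local tolerance before the dividing stage of Section 2.1. Then all numbers, and the reciprocals of all divisors, are bounded by $(n/\epsilon)^{O(1)}$.

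FFTs, sparse products, square roots, the values of the bells, and the geometrically convergent series for (2.1) all attain the required accuracy with $O(\log(n/\epsilon))$ bits. Rounding the input of a rank-one update is one more additive backward error in Lemma 2.2. Since $W$ is a multiple of $\pi$, the tests on frequencies, intervals and cells are exact comparisons of rational numbers with $O(\log(n/\epsilon))$ bits. ∎

## 6. Examples

We verify Definition 1.1 for three families. The definition is unchanged by positive scaling, so the error in Theorem 1.2 is in general relative to $\|a\|_\infty+\|B\|$.

**Example 1 (difference operators).** Suppose $f$ is analytic in a neighborhood of $[0,1]^d$ and all its first partial derivatives are positive on the cube. Then Definition 1.1 holds by compactness.

The choice $f=4|x|$ gives the five-point and seven-point Laplacians. Central differences of any fixed order have $f=\sum_ip(x_i)$, where $p$ is a Taylor polynomial of $4\arcsin^2\sqrt x$. These qualify because the nonzero coefficients of $p$ are positive and $p'(0)=4$. The graph Laplacian of $\Omega$ differs from $T_\Omega(4|x|)$ by a diagonal closure.

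**Example 2 (powers).** Let $p$ satisfy the assumptions on $f$ in Example 1, with $p(0)=0$. Put
$$f=\operatorname{sgn}(s)\,(\kappa^2+p)^s,$$
where $s\neq0$ and $\kappa\ge0$, with $\kappa>0$ if $s<0$.

Since $p(x)\asymp|x|$, we have $|p(z)-p(x)|\le\frac12(\kappa^2+p(x))$ on a polydisc of radius $c|x|$. On this polydisc,
$$|\partial_if(z)|\le C(\kappa^2+p(x))^{s-1}\le Cg(x),$$
with constants depending only on $p$ and $s$. So Definition 1.1 holds uniformly in $\kappa$.

With $p=4|x|$ and $\kappa=0$, the case $0<s<1$ is the discrete fractional Laplacian with zero exterior values. The case $s=d=2$ is the thirteen-point biharmonic operator. On a square, its usual clamped boundary condition is a diagonal closure.

**Example 3 (Matérn kernels).** Fix $\nu>0$ and let
$$t_{\mathbf p}=(\kappa\|\mathbf p\|)^\nu K_\nu(\kappa\|\mathbf p\|),\qquad0<\kappa\le1,$$
extended continuously to $\mathbf p=0$. Here $K_\nu$ is the modified Bessel function and $1/\kappa$ is the correlation length in mesh units.

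**Proposition 6.1.** *The negative of the symbol of this kernel is regularly monotone, with a constant depending only on $\nu$ and $d$.*

*Proof.* Put $s=\nu+d/2$. By Poisson summation, the symbol is a positive multiple of
$$U=\sum_{\mathbf m\in\mathbb Z^d}(\kappa^2+\|\xi+2\pi\mathbf m\|^2)^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\kappa^2t}\prod_i\vartheta_t(\xi_i)\,dt,$$
where $\vartheta_t(\xi)=\sum_{m\in\mathbb Z}e^{-t(\xi+2\pi m)^2}$. We allow $\kappa=0$ in this formula. The function $U$ is even and periodic in each $\xi_i$, so it is analytic in $(\kappa^2,x)$ at every point of $[0,1]^{d+1}$ except the origin.

With $q=e^{-1/(4t)}$, the Jacobi triple product shows that $\vartheta_t(\xi)$ is a positive multiple of
$$\prod_{j\ge1}\big(1+2q^{2j-1}\cos\xi+q^{4j-2}\big).$$
Since $\cos\xi=1-2x$, this function is positive and has a strictly negative derivative in $x\in[0,1]$. Fatou's lemma, applied to difference quotients, gives $\partial U/\partial x_i<0$ away from the origin. Compactness then gives Definition 1.1 for $-U$ uniformly on $\kappa^2+|x|\ge\eta$, for each fixed $\eta>0$.

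Near the origin, the term $\mathbf m=0$ is $(\kappa^2+p(x))^{-s}$ with $p=\sum_i4\arcsin^2\sqrt{x_i}$. The local estimates of Example 2 apply to it, and its partial derivatives have size comparable to $(\kappa^2+|x|)^{-s-1}$. The sum of the other terms is holomorphic with bounded gradient in a fixed neighborhood of the origin. For small $\eta$, the first term dominates, and the definition holds there as well. ∎

Thus, given the input of Theorem 1.2, the complete discrete Karhunen–Loève decomposition of a Matérn field on a planar rectilinear grid domain costs $\tilde O(N)$. Afterwards, any function of $Q\Lambda Q^*$ is applied by two transforms and a diagonal scaling, and the log-determinant at any noise level is a sum over the computed eigenvalues.

## 7. Conclusions

Superfast divide and conquer extends to two-level Toeplitz matrices with regularly monotone symbols on rectilinear domains, although their off-diagonal ranks can be of order $\sqrt N$. The small ranks appear after restricting to a spectral window and ordering wave packets along a level curve of the symbol. For a bounded number of corners, this yields a full eigendecomposition and an eigenvector transform at nearly linear cost, with a backward error bound and logarithmic word length. In three dimensions, the same construction is subquadratic.

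The bounds are asymptotic. The logarithmic exponents in the proof are large, and the algorithm has not been implemented. Evenness and monotonicity are used essentially in Section 4. Rotated anisotropic kernels, general nonmonotone symbols and curved boundaries are not covered.

## References

[1] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023).

[2] A. H. Barnett and A. Hassell, *Fast computation of high frequency Dirichlet eigenmodes via the spectral flow of the interior Neumann-to-Dirichlet map*, arXiv:1112.5665.

[3] P. G. Beckman, S. F. Potter, and M. O'Neil, *A butterfly-accelerated manifold harmonic transform*, arXiv:2605.21828.

[4] J. M. Bogoya, A. Böttcher, S. M. Grudsky, and E. A. Maximenko, *Eigenvalues of Hermitian Toeplitz matrices with smooth simple-loop symbols*, J. Math. Anal. Appl., 422 (2015).

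[5] T. Chaumont-Frelet, V. Dolean, and M. Ingremeau, *Efficient approximation of high-frequency Helmholtz solutions by Gaussian coherent states*, arXiv:2208.04851.

[6] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974).

[7] I. Daubechies, A. Grossmann, and Y. Meyer, *Painless nonorthogonal expansions*, J. Math. Phys., 27 (1986).

[8] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987).

[9] M. Gu and S. C. Eisenstat, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl., 16 (1995).

[10] A. Israel and A. Mayeli, *On the eigenvalue distribution of spatio-spectral limiting operators in higher dimensions*, Appl. Comput. Harmon. Anal., 70 (2024).

[11] X. Ou and J. Xia, *SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition*, arXiv:2108.04209.

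[12] P. J. Richens and M. V. Berry, *Pseudointegrable systems in classical and quantum mechanics*, Phys. D, 2 (1981).

[13] L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific, 1993.

[14] C. Schwab and R. A. Todor, *Karhunen–Loève approximation of random fields by generalized fast multipole methods*, J. Comput. Phys., 217 (2006).

[15] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (2000).

[16] A. Sobczyk, *Deterministic complexity analysis of Hermitian eigenproblems*, arXiv:2410.21550.

[17] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, *Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions*, SIAM J. Sci. Comput., 38 (2016).

[18] L.-W. Wang and A. Zunger, *Solving Schrödinger's equation around a desired energy: Application to silicon quantum dots*, J. Chem. Phys., 100 (1994).
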